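# Gradient Floors of Deep Controlled-Layer Quantum Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known gradient guarantee for controlled-layer quantum neural networks (CL-QNNs) is independent of the qubit number $N$, but decays exponentially in the number $L$ of blocks. We ask whether the gradient can keep decaying when $N$ is fixed. We prove that it cannot: the expected squared gradient has a positive floor independent of $L$, whatever unitaries act on the unmeasured qubits. For Clifford gates and Pauli rotations, the floor is at least $2^{-\mathcal O(N^3)}$. This follows from an inequality between the mean square and the maximum of the loss that holds for every such circuit, input state and observable, at every depth. The floor nevertheless lies far below the Haar value. We construct noiseless CL-QNNs with $\mathcal O(N)$ blocks whose loss ranges over $[-1,1]$ and has variance at most $2^{-N^2/9}$. As an application, we show that an $N$-qubit Clifford bath can imitate repeated measurements of a rotated qubit for about $N^2$ steps, and that this is optimal up to a logarithm.

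## I. Introduction

Quantum neural networks (QNNs) are parameterized circuits trained by a classical optimizer. Their main obstacle is the barren plateau, on which the loss and its gradient are very small for most parameters [1]. Two mechanisms are well understood. Noise can make gradients decay exponentially in the depth, without limit [2]. Scrambling makes the variance of a Pauli observable decay until it reaches the Haar value $1/(2^N+1)$.

Zhang, Hsieh, Liu and Tao [3] proposed the controlled-layer architecture to avoid barren plateaus in deep circuits. In a CL-QNN, $S$ measured qubits meet the other qubits only in $L$ layers of CZ gates, and arbitrary unitaries act on the other qubits in between. They proved that the expected squared loss and gradient are $\Omega(8^{-LS})$ for every $N$.

This architecture sits between the two mechanisms. The whole circuit is noiseless, but the unmeasured qubits act as an environment that may be redesigned in every block. This suggests the question complementary to the one answered in Ref. [3]:

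*For a fixed number of qubits, can more blocks make a CL-QNN arbitrarily flat? If not, how flat can it become?*

One might expect the decay to stop near the Haar value, once $LS$ is of order $N$. We show that it always stops, but that it can continue until $LS$ is of order $N^2$.

### A. Related Works

The Lie-algebraic theory [4, 5] and its extension to general observables [6] compute variances when the circuit is close to a 2-design on its dynamical group. Crognaletti, Grossi and Bassi [7] determine the deep limit for identical layers interleaved with local 2-designs. For varying layers, their lower bound is exponential in $L$. Letcher, Woerner and Zoufal [8] obtain a depth-independent bound without designs, for Clifford gates and Pauli rotations. They require two initial layers of orthogonal rotations on every qubit. Our construction shows that without these layers no bound of the form $c^{-N}$ holds, even for a loss with full range. Table I compares the results.

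| Structure | Assumption | $\mathbb E f^2$ |
|---|---|---|
| Random circuit [1] | Global 2-design | $=1/(2^N+1)$ |
| Clifford gates and rotations [8] | Suitable initial rotations on all qubits | $\ge 4^{-N}$ |
| CL-QNN [3] | None | $\ge 8^{-LS}$ |
| CL-QNN (Theorem 1) | None | $\ge 2^{-26\cdot16^N}$ |
| Clifford gates and rotations (Theorem 2) | $f\not\equiv0$ | $\ge 2^{-4(N+1)^3}$ |
| Explicit CL-QNN (Theorem 3) | Large $N$ | $\le 2^{-N^2/9}$ |

*Table I. The mean squared loss for a Pauli observable and the all-zero input.*

Our proofs build on several earlier ideas. The Pauli-path expansion is standard [8, 9]. A support-growth argument from consensus theory [10] bounds the positive transition probabilities of the associated walk, but only doubly exponentially in $N$. Theorem 1 is a spectral analogue of that argument for arbitrary unitaries. Theorems 2 and 4 use a degree filtration, as in zero-sum theory [11], together with a rank argument in the style of Croot, Lev and Pach [12]. Restricting to a subcube with one solution is a familiar step in circuit complexity [13]. Theorem 3 uses the usual determinant formula for free fermions [14].

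Section II fixes notation and Section III states the main results. Section IV gives three applications, and Section V lists what remains open. The proofs of the theorems are in the appendices.

## II. Preliminary

A circuit $V(\boldsymbol\theta)$, an input state $\rho$ and an observable $O$ define the loss
$$f(\boldsymbol\theta)=\operatorname{Tr}[O\,V(\boldsymbol\theta)\rho V(\boldsymbol\theta)^\dagger].$$
Expectations are over independent uniform angles in $[0,2\pi]$.

A *Pauli-rotation circuit* is a product of fixed Clifford gates and rotations $e^{-i\theta\sigma}$, where $\sigma$ is a Pauli string and each angle occurs once. We label Hermitian Pauli strings as $\sigma_x$ with $x\in\mathbb F_2^{2N}$. The symplectic form $[x,a]$ equals $1$ exactly when $\sigma_x$ and $\sigma_a$ anticommute. The *transvection* along $a$ is the involution
$$t_a(x)=x+[x,a]\,a.$$

After absorbing the Clifford gates into $O$ and changing the signs of some angles, we may write $V=e^{-i\theta_1\sigma_{a_1}}\cdots e^{-i\theta_K\sigma_{a_K}}$. A *path* $\pi$ from $x$ is a sequence $x_0=x,x_1,\dots,x_K$ with $x_k\in\{x_{k-1},t_{a_k}x_{k-1}\}$. Its monomial $m_\pi$ has one factor for each $k$ with $[x_{k-1},a_k]=1$. This factor is $\cos2\theta_k$ if the path stays and $\sin2\theta_k$ if it moves. Conjugating gate by gate gives
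$$V^\dagger\sigma_xV=\sum_\pi\pm\, m_\pi(\boldsymbol\theta)\,\sigma_{x_K}.\tag{1}$$
Distinct paths from $x$ have distinct monomials, and distinct monomials are orthogonal. Hence, for every complex matrix $M$,
$$\mathbb E\,\big|\operatorname{Tr}[V^\dagger\sigma_xVM]\big|^2=\sum_yp(x,y)\,\big|\operatorname{Tr}[\sigma_yM]\big|^2,\tag{2}$$
where $p(x,y)$ is the fraction of $b\in\{0,1\}^K$ that solve
$$t_{a_K}^{b_K}\cdots t_{a_1}^{b_1}x=y.\tag{3}$$

## III. Main results

### A. Controlled-layer QNNs

We call the $S$ measured qubits *probes* and the other $N-S$ qubits the *bath*. The CL-QNN of Ref. [3] is $V=V_L\cdots V_1$, where
$$V_\ell=\big(U_\ell\otimes W'_\ell(\boldsymbol\theta'_\ell)\big)\mathrm{CZ}_\ell,\qquad U_\ell=\bigotimes_{j=1}^Se^{-i\theta^{(3)}_{j,\ell}X}e^{-i\theta^{(2)}_{j,\ell}Y}e^{-i\theta^{(1)}_{j,\ell}X}.$$
Here $\mathrm{CZ}_\ell$ is any product of CZ gates and $W'_\ell$ is any parameterized unitary on the bath. For CL-QNNs we take
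$$O=Z^{\otimes S}\otimes I,\qquad\tau=(\operatorname{Tr}[O\rho])^2.$$
Thus $\tau=f(\boldsymbol 0)^2$, and $\tau=1$ for the all-zero input. By the one-block estimate in Appendix B of Ref. [3], our lower bounds extend to every Pauli string supported on all $S$ probes at the cost of a factor $8^{-S}$.

### B. Floors at every depth

**Theorem 1.** *Every $N$-qubit CL-QNN, with any number of blocks and arbitrary bath unitaries, satisfies*
$$\tfrac14\,\mathbb E\|\nabla f\|^2\ \ge\ \mathbb Ef^2\ \ge\ \tau^{4^{N+1}}\,2^{-26\cdot16^N}.$$

The proof, in Appendix B, uses a special feature of the architecture. The observable commutes with the CZ layers and the bath, and it is itself a gate that the probe rotations can implement. Section IV A shows that general noiseless circuits have no such floor.

The hardware-efficient baths used in Ref. [3] consist of rotations and Clifford gates. For this gate set we obtain a much higher floor, with no assumption on the architecture.

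**Theorem 2.** *For every $N$-qubit Pauli-rotation circuit, every input state and every Hermitian observable,*
$$\mathbb Ef^2\ \ge\ 2^{-4(N+1)^3}\max f^2,\qquad\mathbb E\|\nabla f\|^2\ \ge\ 2^{-4(N+1)^3}(\max f-\min f)^2.$$
*In particular, a CL-QNN whose bath unitaries are Pauli-rotation circuits has $\mathbb Ef^2\ge2^{-4(N+1)^3}\tau$.*

The proof is in Appendix C. Its main step is a gap for the walk (3). Although the walk has $4^N$ states and may be arbitrarily long, each transition probability is either zero or at least $2^{-\mathcal O(N^3)}$.

### C. Plateaus below the Haar value

Suppose that the probes start in $|0\rangle$ and are measured in the computational basis before each $U_\ell$, with the outcomes discarded. The loss is then
$$f_{\rm meas}=\prod_{\ell=1}^L\prod_{j=1}^S\zeta(\boldsymbol\theta_{j,\ell}),\qquad\zeta=\cos2\theta^{(1)}\cos2\theta^{(2)}\cos2\theta^{(3)}-\sin2\theta^{(1)}\sin2\theta^{(3)},$$
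where $\zeta$ is the $zz$ entry of the Bloch rotation. This function ranges over $[-1,1]$. Since $\mathbb E\zeta^2=3/8$ and $\mathbb E\|\nabla\zeta\|^2=7/2$,
$$\mathbb Ef_{\rm meas}^2=(3/8)^{LS},\qquad\mathbb E\|\nabla f_{\rm meas}\|^2=\tfrac{28}3LS\,(3/8)^{LS}.\tag{4}$$

A bath can produce $f_{\rm meas}$ by spending a fresh qubit on each measurement. That takes $N\approx LS$ and gives an ordinary exponential plateau. Far fewer qubits suffice.

**Theorem 3.** *For all $S,L\ge1$ and every even $w\ge2$, there is a CL-QNN on*
$$N=3S+w-2+S\big(\lceil L/w\rceil-1\big)\lceil\log_2(w+1)\rceil$$
*qubits, with the all-zero input and fixed Clifford bath unitaries, whose loss is exactly $f_{\rm meas}$.*

The construction is in Appendix D. Choosing $w\in\{L,L+1\}$ gives $N<3S+L$. Choosing $w\approx\sqrt{LS\log(2LS)}$ gives $N=\mathcal O\big(S+\sqrt{LS\log(2LS)}\big)$.

For a given $N$, take $S=\lfloor N/6\rfloor$ and $L=w=2\lfloor N/4\rfloor$, and leave spare qubits idle. Then $LS=N^2/12-\mathcal O(N)$. Since $\log_2(8/3)>4/3$, both quantities in Eq. (4) are at most $2^{-N^2/9}$ for large $N$. Even a single probe reaches $2^{-\Omega(N^2/\log N)}$, by the second choice of $w$.

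Let $v(N)$ be the infimum of $\mathbb Ef^2$ over all $N$-qubit CL-QNNs with Pauli-rotation baths and the all-zero input. For large $N$, Theorems 2 and 3 give
$$2^{-4(N+1)^3}\ \le\ v(N)\ \le\ 2^{-N^2/9}.\tag{5}$$

## IV. Applications

### A. A toy model without a floor

If both the controlled-layer structure and the Clifford assumption are dropped, the floor disappears already for one qubit. The reason is the Zeno effect [15].

Put $\varphi=\pi/(2L)$, apply the gates $e^{-i\theta_\ell Z}e^{-i\varphi Y/2}$ for $\ell=1,\dots,L$ to $|0\rangle$, and measure $X$. Then $f(\boldsymbol0)=1$. The Bloch coordinates satisfy $z_{\ell+1}=z_\ell\cos\varphi-x_\ell\sin\varphi$ and $\mathbb E[x_\ell z_\ell]=0$. Hence $\mathbb Ez_L^2\ge\cos^{2L}\varphi$, and
$$\mathbb Ef^2\le1-\mathbb Ez_L^2\le\frac{\pi^2}{4L}\longrightarrow0.$$
So Theorems 1 and 2 do not follow from unitarity and finite dimension alone.

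### B. Sparse changes that reach a minimum

Consider a Pauli-rotation circuit with a Pauli observable, a pure stabilizer input and a nonconstant loss. *From any point whose angles are multiples of $\pi/4$, a global minimum can be reached by changing $\mathcal O(N^3)$ angles, whatever the depth.*

To see this, absorb the initial angles into the Clifford gates and write the observable as $\pm\sigma_x$. By Eq. (2), some $y$ has $p(x,y)>0$ and $\operatorname{Tr}[\sigma_y\rho]=\pm1$. Let $b$ be a solution of Eq. (3) of least Hamming weight. It is the only solution in the subcube between $0$ and $b$, so its weight is $\mathcal O(N^3)$ by Lemma 5. At $\boldsymbol\theta=\pi b/4$ the loss is $\pm1$. If it is $+1$, add $\pi/2$ to the first angle $\theta_k$ with $[x,a_k]=1$. This reverses the sign.

### C. Imitating repeated measurements

The loss $f_{\rm meas}$ is the response of a memoryless dephasing environment to unitary controls. Theorem 3 shows that a closed bath reproduces this response for many more steps than it has qubits. The following converse is proved in Appendix E.

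**Theorem 4.** *Suppose that the bath unitaries of an $N$-qubit CL-QNN are Pauli-rotation circuits, that $\tau>0$, and that $f=\operatorname{Tr}[O\rho]\,f_{\rm meas}$ identically. Then $L<(2N+1)(2N+3)$.*

For fixed $S$, the longest exact imitation by such a bath therefore lasts between $\Omega(N^2/\log N)$ and $\mathcal O(N^2)$ blocks.

## V. Conclusion

Adding blocks cannot flatten a CL-QNN of fixed width indefinitely. It can, however, make the landscape superexponentially flat in $N$, with no noise and with polynomially many gates. The Haar value is thus far from the worst case. Our floors describe this worst case and do not imply efficient training.

Three gaps remain. We have not determined the exponent in Eq. (5), although we conjecture that $v(N)=2^{-\Theta(N^2)}$. The bounds in Section IV C differ by a logarithm. We also do not know whether arbitrary baths can approach the doubly exponential floor of Theorem 1.

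## References

1. J. R. McClean, S. Boixo, V. N. Smelyanskiy, R. Babbush and H. Neven, Barren plateaus in quantum neural network training landscapes, Nat. Commun. 9, 4812 (2018).
2. S. Wang et al., Noise-induced barren plateaus in variational quantum algorithms, Nat. Commun. 12, 6961 (2021).
3. K. Zhang, M.-H. Hsieh, L. Liu and D. Tao, Toward trainability of deep quantum neural networks, arXiv:2112.15002.
4. M. Ragone et al., A Lie algebraic theory of barren plateaus for deep parameterized quantum circuits, Nat. Commun. 15, 7172 (2024).
5. E. Fontana et al., Characterizing barren plateaus in quantum ansätze with the adjoint representation, Nat. Commun. 15, 7171 (2024).
6. W. Xie, W. Szpankowski and A. Grama, Structure makes quantum circuits trainable, arXiv:2611.18378.
7. G. Crognaletti, M. Grossi and A. Bassi, Estimates of loss function concentration in noisy parametrized quantum circuits, arXiv:2410.01893.
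8. A. Letcher, S. Woerner and C. Zoufal, Tight and efficient gradient bounds for parameterized quantum circuits, arXiv:2309.12681.
9. N. A. Nemkov, E. O. Kiktenko and A. K. Fedorov, Fourier expansion in variational quantum algorithms, Phys. Rev. A 108, 032406 (2023).
10. J. Lorenz, A stabilization theorem for dynamics of continuous opinions, Physica A 355, 217 (2005).
11. J. E. Olson, A combinatorial problem on finite Abelian groups, I, J. Number Theory 1, 8 (1969).
12. E. Croot, V. F. Lev and P. P. Pach, Progression-free sets in $\mathbb Z_4^n$ are exponentially small, Ann. of Math. 185, 331 (2017).
13. P. M. Idziak, P. Kawałek and J. Krzaczkowski, Complexity of modular circuits, Proc. LICS (2022).
14. B. M. Terhal and D. P. DiVincenzo, Classical simulation of noninteracting-fermion quantum circuits, Phys. Rev. A 65, 032325 (2002).
15. B. Misra and E. C. G. Sudarshan, The Zeno's paradox in quantum theory, J. Math. Phys. 18, 756 (1977).

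## Appendix A: Technical Lemmas

Let $\mathcal H$ be the real space of Hermitian $N$-qubit matrices with inner product $\langle A,B\rangle=2^{-N}\operatorname{Tr}[AB]$. Its dimension is $m=4^N$. A unitary $u$ acts on it by the orthogonal map $\mathrm{Ad}_uA=uAu^\dagger$. For an operator $Q$ on $\mathcal H$, write $u\cdot Q=\mathrm{Ad}_uQ\,\mathrm{Ad}_u^{-1}$. For $Q\succeq0$ and $\lambda>0$, put
$$\phi_\lambda(Q)=I-(I+Q/\lambda)^{-1}.$$
We write $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_\infty$ for the operator norm.

**Lemma 1.** *Let $g$ be a random unitary, $Q\succeq0$ and $Q'=\mathbb E\,g\cdot Q$. Then*
$$\mathbb E\|g\cdot\phi_\lambda(Q)-\phi_\lambda(Q')\|_F^2\le\operatorname{Tr}\phi_\lambda(Q')-\operatorname{Tr}\phi_\lambda(Q).$$

*Proof.* Put $M=I+(g\cdot Q)/\lambda$ and $B=(\mathbb EM)^{-1}$. Expanding the product gives
$$\mathbb E\big[(M^{-1}-B)M(M^{-1}-B)\big]=\mathbb E[M^{-1}]-B.$$
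Take traces, and use $M\succeq I$ and $M^{-1}-B=\phi_\lambda(Q')-g\cdot\phi_\lambda(Q)$. ∎

**Lemma 2.** *Let $P$ be a symmetric operator on $\mathcal H$. Let $O_1,O_2$ be Hermitian unitaries with $\|O_i\cdot P-P\|_F\le\beta$ and $\|O_1-O_2\|_\infty\le2/3$. Then*
$$|\langle O_1,PO_1\rangle-\langle O_2,PO_2\rangle|\le2\beta.$$

*Proof.* The unitary $u=O_2O_1$ satisfies $\|u\cdot P-P\|_F\le2\beta$ and $\|u-I\|_\infty\le2/3$. Write $u=e^{iH}$ with $\|H\|_\infty\le2\arcsin(1/3)<\pi/4$. From $O_1uO_1=u^{-1}$ we get $O_1HO_1=-H$. Therefore $v=e^{iH/2}$ satisfies $vO_1v^\dagger=uO_1=O_2$.

The one-parameter orthogonal group $P\mapsto e^{isH}\cdot P$ has frequencies $|\omega|\le4\|H\|_\infty<\pi$. For these, $|e^{i\omega/2}-1|\le|e^{i\omega}-1|$. Hence $\|v\cdot P-P\|_F\le2\beta$. The claim follows because $\langle O_2,(v\cdot P)O_2\rangle=\langle O_1,PO_1\rangle$ and $\langle O_2,O_2\rangle=1$. ∎

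The remaining lemmas concern $\mathbb F_2^n$ with $n=2N$. Fix a point $x$. A polynomial *isolates $x$ in* a set $R\ni x$ if it equals $1$ at $x$ and vanishes on $R\setminus\{x\}$. Let $d(R)$ be the least degree of such a polynomial. Then $0\le d(R)\le n$, and $d$ is monotone under inclusion.

**Lemma 3.** *If $x\in R\subseteq R'$ and $d(R)=d(R')=d$, there are a polynomial $F$ of degree $d$ isolating $x$ in $R'$ and a set $\Lambda\subseteq R$ containing $x$ such that every polynomial of degree less than $d$ sums to zero over $\Lambda$.*

*Proof.* The polynomial $F$ exists by definition. In $\mathbb F_2^R$, the indicator of $x$ lies outside the subspace of polynomials of degree less than $d$. Some linear functional vanishes on that subspace and equals $1$ on the indicator. This functional is summation over the required set $\Lambda$. ∎

**Lemma 4.** *Let $t_1,\dots,t_k$ be transvections such that $t_k^{c_k}\cdots t_1^{c_1}x\ne x$ for every nonzero $c\in\{0,1\}^k$. Then*
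$$k<\kappa:=(n+1)\Big(\frac{n(n+1)}2+2\Big).$$

*Proof.* Let $R_s$ be the set of all points $t_s^{c_s}\cdots t_1^{c_1}x$, and put $w=n(n+1)/2+2$. Since $0\le d(R_s)\le n$, it suffices to prove $d(R_{s+w})>d(R_s)$ whenever $s+w\le k$.

Suppose both degrees equal $d$, and take $F$ and $\Lambda$ from Lemma 3. Define a $w\times w$ matrix over $\mathbb F_2$ by
$$M_{ij}=\sum_{y\in\Lambda}F(t_jt_iy),\qquad s<i,j\le s+w.$$
Since $t_i^2=I$, we have $M_{ii}=1$. For $i<j$, the point $t_jt_iy$ is the image of $x$ under a nonempty ordered subproduct. It lies in $R_{s+w}\setminus\{x\}$, so $M_{ij}=0$. Thus $M$ has rank $w$.

On the other hand, fix $j$ and put $G=F\circ t_j$, which has degree at most $d$. For a vector $a$ with coordinates $a^{(\mu)}$,
$$G(t_ay)=G(y)+[y,a]\big(G(y+a)+G(y)\big)\equiv G(y)+[y,a]\sum_\mu a^{(\mu)}\partial_\mu G(y)$$
modulo polynomials of degree less than $d$ in $y$. Hence $\sum_{y\in\Lambda}G(t_ay)$ is a linear combination of the functions $1$ and $a^{(\mu)}a^{(\nu)}$ with $\mu\le\nu$. All columns of $M$ therefore lie in a space of dimension at most $w-1$, a contradiction. ∎

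**Lemma 5.** *A subcube of $\{0,1\}^K$ containing exactly one solution of Eq. (3) has dimension less than $\kappa$. Consequently $p(x,y)=0$ or $p(x,y)\ge2^{-\kappa}$.*

*Proof.* Let $b^*$ be the solution and $k$ the dimension. Write the points of the subcube as $b^*+c$, and move the fixed factors in Eq. (3) to the left. The product becomes $C\,t_k^{c_k}\cdots t_1^{c_1}$, where $C$ is symplectic and $Cx=y$. Each $t_i$ is a symplectic conjugate of a transvection, and so is a transvection. Uniqueness of $b^*$ is now the hypothesis of Lemma 4.

Suppose $p(x,y)>0$. Among the subcubes with the least positive density of solutions, choose one of least dimension. If it held two solutions, we could split it along a coordinate where they differ. Both halves would have positive density, and one would have density at most that of the whole. This contradicts the choice. So it holds exactly one solution, and its density is at least $2^{-\kappa}$. The density of the full cube is no smaller. ∎

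## Appendix B: Proof of Theorem 1

Fix the bath parameters, since the bounds will be uniform in them. In each probe angle, $f$ has frequencies in $\{0,\pm2\}$. Averaging the last rotation of one probe shows that $\mathbb Ef=0$. Parseval's identity then gives $\mathbb E\|\nabla f\|^2\ge4\mathbb Ef^2$.

**Step 1: second moments.** Put
$$B_\ell=(W'_\ell\mathrm{CZ}_\ell)\cdots(W'_1\mathrm{CZ}_1),\qquad g_\ell=B_\ell^\dagger U_\ell B_\ell.\tag{B1}$$
Then $V=B_Lg_L\cdots g_1$, and each $B_\ell$ commutes with $Z_1,\dots,Z_S$. Let $\hat\rho=2^N\rho$, and define operators on $\mathcal H$ by
$$Q_0=\langle\hat\rho,\cdot\rangle\hat\rho,\qquad Q_\ell=\mathbb E\,g_\ell\cdot Q_{\ell-1}.$$
Thus $\mathbb Ef^2=\langle O,Q_LO\rangle$.

These averages involve only the frequencies $0,\pm2,\pm4$. We may therefore take every probe angle uniform on $\{0,\pi/4,\pi/2,3\pi/4\}$. The triples $(0,0,0)$ and $(\pi/2,\pi/2,0)$ give $I$ and $Z$ up to phase. So, up to phase,
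$$\Pr[g_\ell=I]\ge p,\qquad\Pr[g_\ell=O]\ge p,\qquad p:=m^{-3}\le64^{-S}.\tag{B2}$$
In particular, $Q_\ell\succeq pQ_{\ell-1}$.

For $\lambda>0$, put
$$h_\ell(\lambda)=\operatorname{Tr}\phi_\lambda(Q_\ell),\qquad r_\ell(\lambda)=\langle O,\phi_\lambda(Q_\ell)O\rangle.$$
By Lemma 1, $h_\ell(\lambda)$ is nondecreasing in $\ell$. Since $\phi_\lambda(Q)\preceq Q/\lambda$ and inversion reverses the operator order,
$$\mathbb Ef^2\ge\lambda\,r_L(\lambda),\qquad r_{\ell+1}(\lambda')\ge r_\ell(\lambda)\quad\text{if }\lambda'\le p\lambda.\tag{B3}$$

**Step 2: $r$ cannot drift while $h$ is almost constant.** Fix $\lambda$ and $s<t$. We claim that
$$h_t-h_s\le\varepsilon\quad\Longrightarrow\quad|r_t-r_s|\le11\cdot7^m\sqrt{\varepsilon/p},\tag{B4}$$
however large $t-s$ is.

Write $P_\ell=\phi_\lambda(Q_\ell)$ and $\delta=\sqrt{\varepsilon/p}$. For $s<\ell\le t$, Lemma 1 and Eq. (B2) give
$$\|P_{\ell-1}-P_\ell\|_F\le\delta,\qquad\|O\cdot P_{\ell-1}-P_\ell\|_F\le\delta.$$
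Hence consecutive values of $r$ differ by at most $\delta$, and $\|O\cdot P_\ell-P_\ell\|_F\le2\delta$ for $s\le\ell\le t$.

Lemma 1 also applies to the product $g_\ell\cdots g_{s+1}$. So there is a unitary $v_\ell$ with $\|v_\ell\cdot P_s-P_\ell\|_F\le\delta$. The Hermitian unitary $O_\ell=v_\ell^\dagger Ov_\ell$ then satisfies
$$\|O_\ell\cdot P_s-P_s\|_F\le4\delta,\qquad|\langle O_\ell,P_sO_\ell\rangle-r_\ell|\le\delta.$$
By Lemma 2, $\|O_k-O_\ell\|_\infty\le2/3$ implies $|r_k-r_\ell|\le10\delta$.

By the standard volume bound, the operator-norm unit ball of $\mathcal H$ is covered by $7^m$ balls of radius $1/3$. The values $r_s,\dots,r_t$ therefore lie in $7^m$ intervals of length $10\delta$. Every point between $r_s$ and $r_t$ is within $\delta/2$ of one of these values. This proves (B4).

**Step 3: at most $m$ phases.** Put $\eta=\tau^22^{-13m}$, assuming $\tau>0$. Call $(s,\lambda)$ a *start of rank $k$* if

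- $k$ eigenvalues of $Q_s$ are at least $\lambda/\eta$;
- all other eigenvalues are at most $\eta\lambda$;
- $\lambda\ge\eta^{2k-1}$.

The only nonzero eigenvalue of $Q_0$ is $2^N\operatorname{Tr}\rho^2\in[1,2^N]$. So $(0,\eta)$ is a start of rank $1$, and
$$r_0(\eta)=\frac{\tau}{2^N\operatorname{Tr}\rho^2+\eta}\ge\frac\tau m.$$

Given a start $(s,\lambda)$ of rank $k$, let $t\le L$ be the last time with $h_t(\lambda)\le h_s(\lambda)+2m\eta$. By (B4),
$$r_s(\lambda)-r_t(\lambda)\le16m^27^m\sqrt\eta\le\frac{\tau}{2m^2}.\tag{B5}$$
The last inequality holds because $32m^47^m\le2^{13m/2}$ for $m\ge4$.

Suppose $t<L$. Since $h_s(\lambda)\ge k-m\eta$, we have $h_{t+1}(\lambda)>k+m\eta$. Thus at least $k+1$ eigenvalues of $Q_{t+1}$ exceed $\eta\lambda$. Let $i\ge1$ be the least integer for which $(\eta^{2i+1}\lambda,\eta^{2i-1}\lambda)$ contains no eigenvalue of $Q_{t+1}$, and put $\lambda'=\eta^{2i}\lambda$. Each of the $i-1$ earlier intervals contains an eigenvalue. Hence $(t+1,\lambda')$ is a start of rank at least $k+i$. Since $\eta^2\le p$, Eq. (B3) gives $r_{t+1}(\lambda')\ge r_t(\lambda)$.

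The rank cannot exceed $m$, so we reach time $L$ after at most $m$ phases, with a final value $\lambda\ge\eta^{2m-1}$. By (B5), $r_L(\lambda)\ge\tau/(2m)\ge\eta$. Equation (B3) now gives
$$\mathbb Ef^2\ge\eta^{2m}=\tau^{4m}2^{-26m^2}.\qquad∎$$

## Appendix C: Proof of Theorem 2

Write $V$ as in Section II. Let $\mathcal C$ be the subspace of vectors $c$ with $[c,a_k]=0$ for all $k$. Choosing one representative $x$ from each coset of $\mathcal C$, write $O=\sum_x\sigma_xC_x$, where $C_x$ is a complex combination of the $\sigma_c$ with $c\in\mathcal C$. Each $C_x$ commutes with $V$. Hence
$$f=\sum_xf_x,\qquad f_x=\operatorname{Tr}[V^\dagger\sigma_xV\,C_x\rho].$$

Suppose that paths from $x$ and $x'$ have the same monomial. They move at the same steps, so their difference is always $x+x'$. They also anticommute with the generators at the same steps, so $x+x'\in\mathcal C$. Therefore the functions $f_x$ are mutually orthogonal.

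By Eq. (1), $V^\dagger\sigma_xV=\sum_yc_y(\boldsymbol\theta)\sigma_y$, where $c_y=0$ unless $p(x,y)>0$. Unitarity gives $\sum_yc_y^2=1$. The Cauchy–Schwarz inequality, Lemma 5 and Eq. (2) yield
$$|f_x(\boldsymbol\theta)|^2\le\sum_{y:\,p(x,y)>0}\big|\operatorname{Tr}[\sigma_yC_x\rho]\big|^2\le2^\kappa\,\mathbb E|f_x|^2.$$
There are at most $4^N$ cosets, so for every $\boldsymbol\theta$,
$$f(\boldsymbol\theta)^2\le4^N\sum_x|f_x(\boldsymbol\theta)|^2\le2^{\kappa+2N}\,\mathbb Ef^2.$$
Finally, $\kappa+2N=4N^3+4N^2+7N+2\le4(N+1)^3$. This proves the first inequality.

For the second, apply the first to $O-(\mathbb Ef)I$. Then use $\mathbb E\|\nabla f\|^2\ge4\operatorname{Var}f$ and $2\max|f-\mathbb Ef|\ge\max f-\min f$. ∎

## Appendix D: Proof of Theorem 3

The idea is to represent each $Z_j$ by two Majorana modes. The probes share a line of bath sites, arranged so that a mode lost by one probe cannot come back during the same pass along the line. Random signs cancel the terms in which it comes back during a later pass.

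**Step 1: the circuit.** Divide the blocks into $\lceil L/w\rceil$ consecutive *rounds* of length $w$, the last possibly shorter. Let $k(\ell)\in\{1,\dots,w\}$ be the position of block $\ell$ in its round. There are $\nu=w+2S-2$ *sites*. In block $\ell$, probe $j$ visits the site
$$s(j,\ell)=k(\ell)+2(j-1).$$
Since $w$ is even, the $2S$ sites visited in two consecutive blocks are distinct.

The bath has three parts:

- $\nu/2$ qubits carrying anticommuting Jordan–Wigner strings $\gamma_1,\dots,\gamma_\nu$;
- $\nu/2$ qubits forming Bell pairs with them, so that every nonempty product of distinct $\gamma_s$ has expectation zero;
- for each probe and each round except the last, a register of $\lceil\log_2(w+1)\rceil$ qubits in the state $|+\rangle$.

This gives the stated $N$. Let $W_0$ be a Clifford unitary preparing this bath state.

Let $E_{j,\ell}$ be the $Z$-string given by the binary digits of $k(\ell)$, acting on the register of probe $j$ in the round of $\ell$. In the last round, put $E_{j,\ell}=I$. For $\ell\ge2$, define
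$$A_{j,\ell}=i\gamma_{s(j,\ell-1)}\gamma_{s(j,\ell)}\,E_{j,\ell-1}E_{j,\ell}.$$
For fixed $\ell$ these are independent commuting Hermitian Pauli operators. So there is a bath Clifford unitary $G_\ell$ with $G_\ell^\dagger Z_{S+j}G_\ell=A_{j,\ell}$ for all $j$. With $G_{L+1}=I$, choose
$$\mathrm{CZ}_\ell=\prod_j\mathrm{CZ}_{j,S+j},\qquad W'_1=G_2W_0,\qquad W'_\ell=G_{\ell+1}G_\ell^\dagger\quad(\ell\ge2).$$
The first CZ layer fixes the input. After $W_0$, the circuit acts as
$$\tilde V=U_L\Gamma_L\cdots U_2\Gamma_2U_1,\qquad\Gamma_\ell=\prod_j\big(|0\rangle\langle0|_j+|1\rangle\langle1|_jA_{j,\ell}\big).$$

This circuit is diagonal on the registers. We may thus replace each $E_{j,\ell}$ by its eigenvalue $\epsilon_{j,\ell}=\pm1$ on a uniformly random basis state, and average at the end. Different registers are independent. On one register, each sign and each product of two distinct signs has mean zero.

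**Step 2: the loss is a determinant.** Fix the signs. The *modes* are the $\nu$ sites together with $T_*=\{\alpha_1,\beta_1,\dots,\alpha_S,\beta_S\}$. For block $\ell$, define a vector $c^{(\ell)}$ of anticommuting Hermitian unitaries by
$$c^{(\ell)}_{\alpha_j}=X_j\gamma_{s(j,\ell)},\qquad c^{(\ell)}_{\beta_j}=Y_j\gamma_{s(j,\ell)},\qquad c^{(\ell)}_{s(j,\ell)}=Z_j\gamma_{s(j,\ell)},$$
and $c^{(\ell)}_s=\gamma_s$ for unvisited sites.

We have $U_\ell^\dagger c^{(\ell)}U_\ell=R_\ell c^{(\ell)}$. The matrix $R_\ell$ acts on each triple $\{\alpha_j,\beta_j,s(j,\ell)\}$ by the Bloch rotation of probe $j$, and fixes the other modes.

Conjugation by $\Gamma_\ell$ multiplies $X_j$ and $Y_j$ by $A_{j,\ell}$. It multiplies $\gamma_{s(j,\ell-1)}$ and $\gamma_{s(j,\ell)}$ by $Z_j$, and fixes $Z_j$ and the other $\gamma_s$. Hence it maps
$$c^{(\ell)}_{\alpha_j}\mapsto\epsilon_{j,\ell}\epsilon_{j,\ell-1}\,c^{(\ell-1)}_{\beta_j},\qquad c^{(\ell)}_{\beta_j}\mapsto-\epsilon_{j,\ell}\epsilon_{j,\ell-1}\,c^{(\ell-1)}_{\alpha_j},\qquad c^{(\ell)}_s\mapsto c^{(\ell-1)}_s.$$
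The matrix of this map is $D_\ell JD_{\ell-1}$. Here $J$ is a quarter turn in each plane $\{\alpha_j,\beta_j\}$, and $D_\ell$ multiplies that plane by $\epsilon_{j,\ell}$. Both fix the sites. Therefore
$$\tilde V^\dagger c^{(L)}\tilde V=Mc^{(1)},\qquad M=D_L\,M_L\cdots M_1\,J^{-1}D_1,\qquad M_\ell=D_\ell R_\ell JD_\ell.$$

For a set $T$ of modes, let $c_T$ be the ordered product of its operators. Then $O=(-i)^Sc^{(L)}_{T_*}$. Since $M$ is orthogonal,
$$\tilde V^\dagger O\tilde V=(-i)^S\sum_{|T|=2S}\det M[T_*,T]\;c^{(1)}_T.$$
The bath expectation of $c_T^{(1)}$ vanishes unless $T$ meets each triple of the first block evenly and contains no other site. Since $|T|=2S$, it must then contain two modes of each triple. The probe expectation in $|0\rangle$ forces these to be $\alpha_j$ and $\beta_j$. The outer factors of $M$ preserve the span of $T_*$ and have determinant $1$ there. We conclude that
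$$f=\mathbb E_\epsilon\det\,(M_L\cdots M_1)[T_*,T_*].$$

**Step 3: only one term survives.** By the Cauchy–Binet formula,
$$f=\sum_{T_*=T_0,T_1,\dots,T_L=T_*}\mathbb E_\epsilon\prod_{\ell=1}^L\det M_\ell[T_\ell,T_{\ell-1}],$$
where all the sets have size $2S$. Call the modes in $T_\ell$ *occupied*, and let $n_j(\ell)=|T_\ell\cap\{\alpha_j,\beta_j\}|$.

Consider a term whose minors are nonzero. Step $\ell$ preserves the number of occupied modes in each triple and leaves the other sites unchanged. Call $(j,\ell)$ a *hop* if $n_j(\ell)\ne n_j(\ell-1)$. A hop either fills the site $s(j,\ell)$ and lowers $n_j$ by one, or empties that site and raises $n_j$ by one. The term depends on the signs only through the product of $\epsilon_{j,\ell}$ over its hops.

Suppose there is a hop. Take the first round containing one, and the largest $j$ that hops in this round. All sites are empty when the round begins. Within the round, a site visited by probe $j$ has earlier been visited only by probes of larger index, which do not hop. So probe $j$ meets only empty sites, and each of its hops lowers $n_j$. It therefore hops exactly once or twice in this round.

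If this is the last round, then $n_j(L)<2$, which contradicts $T_L=T_*$. Otherwise, the average over the register of probe $j$ in this round is zero.

Only the term with $T_\ell=T_*$ for all $\ell$ remains. For a matrix in $SO(3)$, the upper-left $2\times2$ minor equals the $zz$ entry. This term is therefore $\prod_{j,\ell}\zeta(\boldsymbol\theta_{j,\ell})=f_{\rm meas}$. ∎

## Appendix E: Proof of Theorem 4

Set all angles to zero except those of probe $1$. The unitaries $B_\ell$ in Eq. (B1) are now Clifford. Let $o,z\in\mathbb F_2^n$ label $O$ and $Z_1$, where $n=2N$. Number the blocks in the order in which paths traverse them. The rotations in block $\ell$ have generators $x_\ell$ and $x_\ell+z$, where
$$[x_\ell,z]=[x_\ell,o]=1,\qquad[o,z]=0.$$

In Eq. (1), the paths that equal $o$ at every block boundary contribute exactly $\operatorname{Tr}[O\rho]f_{\rm meas}$. Any other path from $o$ to $o$ would add a different monomial with coefficient $\pm\operatorname{Tr}[O\rho]\ne0$. By hypothesis, no such path exists.

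Let $q(y)$ be the number of $Y$ factors in $\sigma_y$, modulo $2$. This is a quadratic form with
$$q(y+y')=q(y)+q(y')+[y,y'],\qquad q(o)=q(z)=0.$$
Since $q(x_\ell+z)=q(x_\ell)+1$, we may name the two generators so that $q(x_\ell)=0$.

Suppose a path is at $e$ with $[e,z]=0$ and $[e,x_i]=1$. It may move to $e+x_i$ in block $i$. In any later block $j$, exactly one of $x_j$ and $x_j+z$ anticommutes with this point. Moving along it leads to
$$e'=e+u+\big([e,u]+q(u)\big)z,\qquad u=x_i+x_j.$$
On the hyperplane $[e,z]=0$, use the coordinate $y=e+q(e)z$. This change of coordinates is an involution that fixes $o$. It turns the two moves into a single *jump*
$$y\mapsto y+x_i+x_j,\qquad\text{allowed when }q(y+x_i)=1.$$

Let $R_s$ be the set of points reached from $o$ by allowed jumps with indices $i_1<j_1<i_2<j_2<\dots\le s$, including $o$ itself. No nonempty sequence of jumps returns to $o$. Take $o$ as the point to be isolated, and put $w=n+3$.

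Suppose $d(R_s)=d(R_{s+w})=d$. With $F$ and $\Lambda$ from Lemma 3, define
$$M_{ij}=\sum_{y\in\Lambda}q(y+x_i)\,F(y+x_i+x_j),\qquad s<i,j\le s+w.$$
Then $M_{ii}=q(o+x_i)=1$. For $i<j$, every allowed jump ends in $R_{s+w}\setminus\{o\}$, so $M_{ij}=0$. Thus $M$ has rank $n+3$.

The summand has total degree at most $d+2$ in $(y,x_i,x_j)$. Summing over $\Lambda$ removes every monomial of degree less than $d$ in $y$. What remains has degree at most $2$ in $(x_i,x_j)$, and so has the form
$$M_{ij}=a(x_i)+b(x_j)+x_i^{\mathsf T}Cx_j.$$
Such a matrix has rank at most $n+2$, a contradiction.

The degree therefore increases in every $w$ consecutive blocks. It lies between $0$ and $n$, so $L<(n+1)(n+3)=(2N+1)(2N+3)$. ∎
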